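# On the Cost of Precision in Distributed Robust Learning of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust PAC learning of a halfspace in $\mathbb R^p$ when one machine receives the positive examples, another receives the negative examples, and coordinates have $B$ bits of precision. Existing protocols communicate a number of bits linear in $B$. We show that $\mathrm{poly}(p)\log B$ bits suffice, at every fixed malicious error rate below the Kearns–Li limit. The dependence on $B$ is optimal in every dimension $p\ge5$. The exponential saving needs both interaction and an improper output: without either one, $\Omega(B)$ bits are necessary.

## 1 Introduction

Suppose that two machines hold the two classes of a classification problem, and that some of their examples are outliers. Feng [9] takes this as the motivating case for distributed robust learning, and states a communication cost of order $p^2\log(1/\epsilon)$ for halfspaces in $\mathbb R^p$. That count charges one unit for each coordinate, whatever its length.

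This leaves a basic question. *If coordinates have $B$ bits, how many of those bits must the machines exchange?* Rounding does not help, since the classes may be separated only in the last digits. Indeed, deciding on which side of one machine's line the other machine's point lies already takes $\Omega(B)$ bits [1, 11]. One might expect learning to be at least as expensive.

We show that learning is exponentially cheaper. In fixed dimension, the machines can agree on an accurate classifier with far fewer bits than it takes to write one coordinate.

### 1.1 Our Contributions

Let $\epsilon$ be the target error and $\lambda$ the malicious error rate. For fixed $p\ge5$, $\epsilon\le1/4$ and $0<\lambda<\epsilon/(1+\epsilon)$, we determine the communication complexity as a function of $B$.

| Protocol | Bits |
|---|---|
| One message | $\Theta(B)$ |
| Interactive, output must be a halfspace | $\Theta(B)$ |
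| Interactive, arbitrary output | $\Theta(\log B)$ |

Our main result is the upper bound in the last row. It holds in every dimension and for all distributions, with no margin assumption. Its cost is polynomial in $p$, and logarithmic in $1/\epsilon$ when $\lambda\le\epsilon/80$. Its sample size does not depend on $B$, and both machines output the same hypothesis.

### 1.2 Related Works

Distributed boosting learns halfspaces by sending $O(p\log(1/\epsilon))$ examples [3, 6], and has a noise-tolerant version [5]. Kane et al. [12] study a model in which an example has unit cost. Measured in bits, these protocols are linear in $B$.

The closest work is by Braverman, Kol, Moran and Saxena [4]. On a finite domain $X$ they find a consistent hypothesis with $O(p\log p\log|X|)$ bits, which is $O(p^2B\log p)$ on our grid. Their nearly matching lower bound concerns zero sample error on a specially constructed domain. Our cones play the role of their halfspace containers, but depend on private data. Our bound improves on these protocols once $B$ exceeds a polynomial in $p$.

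Vempala, Wang and Woodruff [17] test feasibility of linear *equations* with communication logarithmic in the precision, by reducing modulo a prime. They show that feasibility of *inequalities* needs nearly linear communication. Our lower bound for proper learning is a reduction from halfplane membership, whose hardness is due to [1, 11].

We use several known ideas. Creating margins by a change of coordinates goes back to Forster [10], and our particular change is a scatter estimator of the kind studied by Kent and Tyler [14]. Lemma 3 extends the search for the first difference between two strings [7]. The one-message lower bound combines augmented indexing [15] with the classical smoothing property of the Radon transform. No result of [9] is used in the proofs.

## 2 Problem Setup and Preliminaries

**Robust PAC Learning.** The domain is $X=\mathbb Z^p\cap[-2^B,2^B]^p$, with $B\ge2$. The target is a halfspace. Its positive and negative points carry arbitrary distributions $D^+$ and $D^-$.

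Machine $M_1$ calls an oracle $\mathrm{Pos}^\lambda$. Independently on each call, the oracle returns a draw from $D^+$ with probability $1-\lambda$, and otherwise a point of $X$ chosen by an adversary. Machine $M_2$ calls the analogous oracle $\mathrm{Neg}^\lambda$.

With probability at least $0.9$, the output $h\subseteq X$ must have error at most $\epsilon$ on both $D^+$ and $D^-$. No learner tolerates a rate above $\epsilon/(1+\epsilon)$ [13]. We write $\Delta=\epsilon-\lambda/(1-\lambda)$, which is positive exactly below this limit.

**Communication Protocols and Complexity.** The machines share random coins, and local computation is free. The cost of a protocol is the largest number of bits it exchanges.

One designated machine outputs $h$. By exchanging the labels we may take it to be $M_2$. We write $R_\epsilon^{M_1\to M_2}$ for the optimal cost with a single message, and $R_\epsilon^{M_1\leftrightarrow M_2}$ for the optimal cost with any number of messages.

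## 3 Main Results on Distributed Robust PAC Learning

We first state the lower bounds and then describe the protocol. Proofs are in the appendices.

### 3.1 Lower Bound for 1-Round 2-Machine Communication

In the hard instance, $M_1$ holds points near a line. The data of $M_2$ reveal the first $J$ digits of that line, where $J$ is unknown to $M_1$. Averaging along lines smooths every hypothesis, so $M_2$ needs information about the digits just after position $J$.

**Theorem 1 (Lower Bound for 1-Round Protocols).** *Let $p\ge5$, $\epsilon\le1/4$ and $\lambda\ge2^{-B/5}$. Then*
$$R_\epsilon^{M_1\to M_2}=\Omega(B).$$
*The same holds for $\lambda=0$ if $M_2$ draws at most $2^{B/5}/100$ examples.*

Some such assumption is needed. With no outliers and unlimited examples, $M_2$ can memorize its own class without communicating.

### 3.2 Lower Bounds for $t$-Round 2-Machine Communication

The next two bounds hold for every number of rounds.

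**Theorem 2 (Lower Bound for Interactive Protocols).** *Under the assumptions of Theorem 1,*
$$R_\epsilon^{M_1\leftrightarrow M_2}\ge\log_2B-O(1).$$

**Theorem 3 (Lower Bound for Proper Protocols).** *Let $p\ge2$ and $\epsilon\le1/4$. A protocol whose output is a halfspace costs at least $B/2-O(1)$ bits, even when $\lambda=0$.*

### 3.3 A Communication-Efficient Protocol: Cone Covering

Each machine lists the coordinate systems in which its sample is spread out. Machine $M_1$ explores its list in small steps, starting from the standard coordinates. If it leaves the list of $M_2$, the place where it leaves yields a region with many positive examples and no negative ones. If it never leaves, $M_2$ learns every explored system, and one of them gives the target a large margin.

Let the machines hold multisets $S_1,S_2\subseteq X$ of size $m$. Append a coordinate $1$ to every point and put $n=p+1$. For an accuracy $\alpha\in(0,1]$ and a large absolute constant $C_0$, set
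$$\tau=\frac{\alpha}{2n},\qquad \beta=\frac{\sqrt\tau}{16},\qquad q=\frac{\tau m}{2},\qquad L=\left\lceil \frac{C_0\,n(B+\log n)}{\tau}\right\rceil .$$

For positive definite $n\times n$ matrices, let $\rho(Q,Q')$ be the least $r$ with $2^{-r}Q\preceq Q'\preceq2^rQ$. This metric is invariant under congruence. Fix a maximal subset of $\{Q:\rho(Q,I)\le L\}$ that contains $I$ and has pairwise distances at least $1$. Its elements are called *frames*. Two frames are *adjacent* if their distance is at most $3$.

Fix a $\beta$-net $U=-U$ of the unit sphere with $|U|\le2(3/\beta)^n$. Write $x^Q=Q^{1/2}x/\|Q^{1/2}x\|$. The *cones* of a frame $Q$ are
$$K(Q,u)=\{x\ne0:\langle u,x^Q\rangle>2\beta\},\qquad u\in U.$$

**Definition 1.** A frame $Q$ is *$k$-supported* by a multiset $S$ if, for every $u\in U$, the set $K(Q,u)\cup K(Q,-u)$ contains a standard basis vector or at least $k$ points of $S$. Put $E_0(S)=\{I\}$. Obtain $E_{t+1}(S)$ from $E_t(S)$ by adding all adjacent frames that are $q$-supported by $S$.

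The frame $I$ is always supported, because $2\beta<1/\sqrt n$. The total number of frames is exponential in $B$, but a sample supports few of them. Put
$$\Lambda=p\log(mB)+p^2\log(2p/\alpha).$$

**Lemma 1 (Few Supported Frames).** *There is an integer $N=2^{O(\Lambda)}$ such that every multiset of at most $m$ points $1$-supports at most $N$ frames.*

In particular, $E_t(S)$ has stopped growing by $t=N$.

**Lemma 2 (Exploration Finds a Margin).** *For every multiset $S\subseteq X$ of at most $m$ points and every halfspace $c$, some frame in $E_N(S)$ has a cone $K$ with $K\cap X\subseteq c$ and $|(S\cap c)\setminus K|\le\alpha m$.*

The next lemma locates the exit from the list of $M_2$. Binary search with hashing would cost an extra factor of $\log B$.

**Lemma 3 (Longest Prefix in a Tree).** *Suppose $M_1$ holds a string $z$ of length $N$ over a finite alphabet, and $M_2$ holds a nonempty prefix-closed set $\mathcal T$ of at most $\Gamma$ strings of length at most $N$. For $\delta\le1/2$, both can learn the longest prefix of $z$ in $\mathcal T$, with probability at least $1-\delta$, using $O(\log(\Gamma N/\delta)\log(1/\delta))$ bits.*

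**Algorithm 1: Cone Covering.**

*Initialization.* Set $S=S_1$ and $h=\emptyset$. Machine $M_2$ computes the set $W$ of frames $1$-supported by $S_2$, and the set
$$\mathcal T=\{(E_1(S'),\dots,E_t(S')):\ 0\le t\le N,\ |S'|\le m,\ E_t(S')\subseteq W\},$$
where $S'$ ranges over multisets of points of $X$.

1. Apply Lemma 3 to $(E_1(S),\dots,E_N(S))$ and $\mathcal T$, with $\delta=\tau/500$. Both machines learn $E_t(S)$ for the largest $t\le N$ with $E_t(S)\subseteq W$. Let $\mathcal K$ consist of the cones of all frames in or adjacent to this set.
2. Machine $M_1$ sends the membership pattern in $\mathcal K$ of each point of $S$, as an index into the list of patterns realized by $X$.
3. If some $K\in\mathcal K$ contains at least $q/2$ points of $S$ and none of $S_2$, then $M_2$ names it. Set $h\leftarrow h\cup K$ and $S\leftarrow S\setminus K$, and return to step 1.
4. Otherwise $M_2$ names a cone $K\in\mathcal K$ minimizing $\max\{|S\setminus K|,|S_2\cap K|\}$. Both machines output $h\cup K$.

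**Theorem 4 (Communication Complexity of Cone Covering).** *In each case below, halfspaces can be learned with both machines outputting the same hypothesis.*

*(a) If $\lambda<\epsilon/(1+\epsilon)$, then $\tilde O\big(p^6(p+\log B)/\Delta^4\big)$ bits and $\tilde O(p^3/\Delta^3)$ examples suffice. Here $\tilde O$ hides only powers of $\log(2p/\Delta)$.*

*(b) If $\lambda\le\epsilon/80$, then $\mathrm{poly}(p)\log(2/\epsilon)\log B$ bits and $\mathrm{poly}(p/\epsilon)$ examples suffice.*

For fixed parameters, sending a constant-size sample and minimizing the larger of the two empirical errors is a proper, one-message protocol of cost $O(B)$. Together with Theorems 1–4, this gives the table in Section 1.1.

## 4 Online Robust PAC Learning

Feng [9, Lemma 3] converts online learners into distributed protocols in order to obtain space lower bounds. When the machines are split by label, this method can lose exponentially.

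Suppose the output of an online learner is determined by its coins and $s$ bits of final memory. For each choice of coins it then has at most $2^s$ possible outputs, however many passes it makes. Feldman and Xiao [8] consider random lists that, for every $B$-bit threshold and every distribution, contain a hypothesis of error at most $1/4$ with probability at least $3/4$. They prove that such lists need size $2^{\Omega(B)}$. Hence $s=\Omega(B)$ for $\epsilon\le1/4$, while two machines need only $O(\log B)$ bits.

The same bound applies to a coordinator that has no data and must output $h$. Algorithm 1 escapes it because each machine uses its own sample to interpret the transcript.

## 5 Conclusions

When the two classes are on separate machines, precision has a logarithmic cost in communication, even with malicious errors. We have not optimized the polynomial in $p$, and the protocol is not computationally efficient. The optimal dependence on $B$ for $p\le4$ remains open.

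## Appendix A: Proofs of the Lower Bounds

### A.1 Tools

Entropy is measured in nats. For a bounded, boundedly supported function $f$ on $[0,1]\times\mathbb R$, put $Af(a,c)=\int_0^1f(x,ax+c)\,dx$.

**Lemma 4 (Smoothing).** *For all real $s,t$,*
$$\iint_{\mathbb R^2}|Af(a+s,c+t)-Af(a,c)|^2\,da\,dc\le4\pi(|s|+|t|)\|f\|_2^2 .$$

*Proof.* Let $\hat f$ be the Fourier transform in the second variable. The transform of the difference in the variable $c$ is
$$\int_0^1\hat f(x,\xi)\big(e^{2\pi i(sx+t)\xi}-1\big)e^{2\pi iax\xi}\,dx .$$
By Plancherel's theorem in $c$ and then in $a$, the left side equals
$$\iint|\xi|^{-1}|\hat f(x,\xi)|^2\,|e^{2\pi i(sx+t)\xi}-1|^2\,dx\,d\xi.$$
Now use $|e^{i\omega}-1|^2\le2|\omega|$. ∎

Let $P_k$ average a function on the unit square over the dyadic squares of side $\eta=2^{-k}$. A variance is half the mean squared difference of two independent copies. So, for $f:[0,1]\times[0,2]\to[0,1]$,
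$$\|Af-P_kAf\|_{L^2([0,1]^2)}^2\le\frac1{2\eta^2}\int_{[-\eta,\eta]^2}8\pi(|s|+|t|)\,ds\,dt=16\pi2^{-k}.\tag{1}$$

### A.2 Proof of the Lower Bound for 1-Round Protocols, Theorem 1

**The instance.** Assume $B$ is large and put $b=\lfloor B/2\rfloor-1$. Map $(x,y)\in[0,1]\times[0,2]$ into $X$ by
$$\phi(x,y)=(\bar x,\bar y,\bar x^2,\bar x\bar y,\bar y^2,0,\dots,0),\qquad \bar x=\lfloor2^bx\rfloor,\quad \bar y=\lfloor2^by\rfloor .$$
For a dyadic square $G\subseteq[0,1)^2$, let $D_G$ be the law of $\phi(x,ax+c)$, where $x$ is uniform in $[0,1]$ and $(a,c)$ is uniform in $G$.

A uniform string $Z\in\{1,2,3,4\}^b$ specifies nested dyadic squares $G_0\supset\dots\supset G_b$. Independently, let $J$ be uniform in $\{1,\dots,\lfloor b/2\rfloor\}$. Machine $M_1$ draws from $D_{G_b}$ and $M_2$ draws from $D_{G_J}$.

Let $(a^*,c^*)$ be the lower left corner of $G_b$. The target is
$$(\bar y-a^*\bar x-2^bc^*)^2<9,$$
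which is a halfspace in the coordinates of $\phi$. It accepts every draw from $D^+=D_{G_b}$.

Acceptance implies $|y-a^*x-c^*|<4\cdot2^{-b}$. For $M_2$, the density of $y$ given $x$ is at most $2^J$. The target therefore has $D_{G_J}$-mass at most $2^{J+3-b}\le2^{-B/5}$.

Let $D^-$ be $D_{G_J}$ conditioned on rejection. An oracle with $\lambda\ge2^{-B/5}$ can produce exactly $D_{G_J}$. If $\lambda=0$ and the sample size is bounded as stated, replacing $D^-$ by $D_{G_J}$ changes probabilities by at most $0.01$. In either case,
$$\mathbb E[D_{G_b}(h)-D_{G_J}(h)]\ge0.89\left(\tfrac12-2^{-B/5}\right)-0.11\ge0.3.\tag{2}$$

Fix all coins, including those that generate the examples, so that (2) still holds. The message $\Pi$ is now a function of $Z$, and $h$ is a function of $(\Pi,J,Z_{\le J})$. We show that these facts force $H(\Pi)=\Omega(b)$.

**Biased positions.** Fix a small constant $\theta>0$. Call position $i$ *biased* if the law of $Z_i$ given $(\Pi,Z_{<i})$ has total variation distance more than $\theta$ from uniform. By the chain rule and Pinsker's inequality, the expected number of biased positions is at most $H(\Pi)/(2\theta^2)$.

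Call $j$ *bad* if, for some $k$, more than $\theta k$ of the positions $j+1,\dots,j+k$ are biased. Take the first bad $j$ and a witness $k$, discard $j,\dots,j+k-1$, and repeat. The witnessing windows are disjoint, so the number of bad indices is at most $1/\theta$ times the number of biased positions. Hence
$$\Pr[J\text{ is bad}]\le\frac{H(\Pi)}{2\theta^3\lfloor b/2\rfloor}.\tag{3}$$

**Bounding the advantage.** Condition on $(\Pi,J,Z_{\le J})$, which fixes $h$. Define $\tilde Z$ by copying $Z$ until the first $k$ witnessing that $J$ is bad, and using fresh uniform symbols from position $J+k$ on. Thus $\tilde Z=Z$ unless $J$ is bad. Let $\tilde G_i$ be its squares.

Identify $G_J$ with the unit square, and let $d_k$ be the density of a uniform point of the random square $\tilde G_{J+k}$. Whether a position is biased is determined before its symbol is drawn. An unbiased symbol multiplies the density by at most $1+4\theta$, and a biased one by at most $4$. Therefore
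$$d_k\le(1+4\theta)^k4^{\theta k},\qquad\text{and}\qquad\|d_k-1\|_2^2\le(1+4\theta)^k4^{\theta k}-1 .$$

Let $(a_0,c_0)$ be the lower left corner of $G_J$. On $[0,1]\times[0,2]$, put
$$f(x,y)=\mathbf 1\big[\phi(x,a_0x+c_0+2^{-J}y)\in h\big].$$
For a subsquare $G$ of relative depth $k$, the mass $D_G(h)$ is the value of $P_kAf$ on $G$. Telescoping, Cauchy–Schwarz and (1) give
$$\begin{aligned}
\mathbb E\,D_{\tilde G_b}(h)-D_{G_J}(h)&=\sum_{k=1}^{b-J}\langle d_k-1,\,P_kAf-P_{k-1}Af\rangle\\
&\le\sum_{k\ge1}\sqrt{\big((1+4\theta)^k4^{\theta k}-1\big)\,32\pi2^{-k}} .
\end{aligned}$$
By dominated convergence, the last sum tends to $0$ with $\theta$. Choose $\theta$ so that it is at most $0.1$. Then (2) gives $\Pr[J\text{ is bad}]\ge0.2$, and (3) gives $H(\Pi)=\Omega(B)$. ∎

### A.3 Proof of the Lower Bound for Interactive Protocols, Theorem 2

Use the same instance and fix the coins of a protocol of cost $C$. Let $\Pi$ list the bit that $M_1$ would send at each of its nodes in the protocol tree. This is a function of $Z$ with at most $2^C$ bits, and $h$ is a function of $(\Pi,J,Z_{\le J})$. Section A.2 gives $2^C=\Omega(B)$. ∎

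### A.4 Proof of the Lower Bound for Proper Protocols, Theorem 3

We work in a coordinate plane, with $B\ge4$. Put $s=2^{B-2}$ and $\eta=3/s$. Choose $a,c,x\in[0,1]$ and $\sigma\in\{\pm1\}$ independently and uniformly, and let $y=ax+c+\sigma\eta$.

Let $D^+$ be concentrated on $(\lfloor sx\rfloor,\lfloor sy\rfloor)$. Let $D^-$ be uniform on $(0,\lfloor sc\rfloor)$ and $(s,\lfloor s(a+c)\rfloor)$. The vertical displacement of the positive point from the segment joining the negative points lies in $(3\sigma-1,3\sigma+2)$. So the data are separable, and the displacement has sign $\sigma$.

A successful halfspace contains the positive point and avoids the segment. By convexity, within the strip $[0,s]\times\mathbb R$ it meets only one side of the segment. With one more bit, $M_2$ can therefore announce $\sigma$ with probability at least $0.9$.

Fix the coins. Each leaf of the protocol has an indicator of the form $f(x,y)g(a,c)$, with $f$ supported in $[0,1]\times[-1,3]$. By Lemma 4,
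$$|\mathbb E[\sigma fg]|=\frac12\left|\int_{[0,1]^2}g(a,c)\big(Af(a,c+\eta)-Af(a,c-\eta)\big)\,da\,dc\right|=O(\sqrt\eta).$$
Summing over the leaves of a protocol of cost $C+1$ gives $0.8\le2^{C+1}O(\sqrt\eta)$. ∎

## Appendix B: Proofs for the Cone Covering Algorithm

### B.1 Tools

We use the following standard results.

- **Sign patterns [16].** Any $s\ge1$ polynomials of degree at most $2$ in $p$ variables have at most $(O(s))^p$ sign patterns. A cone is defined by two such inequalities, so $s$ cones have at most $(O(s))^p$ membership patterns on $X$.
- **Generalization [18].** For VC-dimension $d$, a sample of size $O(d/\alpha^2)$ estimates all errors to within $\alpha$. With $O(d\log(2/\epsilon)/\epsilon)$ examples, empirical error at most $\epsilon/2$ implies error at most $\epsilon$. Both statements hold with any fixed confidence. A fixed Boolean combination of $k$ sets from the class has VC-dimension $O(kd\log(2k))$.
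- **Restricted multiplicative weights [2].** Let $\mathcal P$ be a closed convex set of distributions on a finite set. Suppose it contains the uniform distribution, and its members have relative entropy at most $\kappa$ from uniform. One can choose $D_t\in\mathcal P$ before seeing each $[0,1]$-valued function $\ell_t$ so that, for every $D\in\mathcal P$,
$$\sum_{t\le r}D(\ell_t)\le\sum_{t\le r}D_t(\ell_t)+O(\sqrt{r\kappa}).$$

We also need a packing bound:
$$\text{a }\rho\text{-ball of radius }r\text{ contains at most }2^{(2r+2)n^2}\text{ frames.}\tag{4}$$
To prove it, move the center to $I$ by a congruence. The matrices in the ball then have eigenvalues in $[2^{-r},2^r]$. Two of them at $\rho$-distance at least $1$ differ by at least $2^{-r}$ in operator norm. Comparing volumes in dimension at most $n^2$ gives (4).

### B.2 Proof of Lemma 1

Let $Q$ be $1$-supported by $S$, and put $Y=S\cup\{e_1,\dots,e_n\}$. Since $U$ is a $\beta$-net, for every unit vector $u$ some $v\in Y$ has $|\langle u,v^Q\rangle|\ge\beta$.

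Choose $v_1,\dots,v_n\in Y$ to maximize $|\det G|$, where $G$ has columns $v_i^Q$. By Cramer's rule, each $v^Q$ with $v\in Y$ is a combination of these columns with coefficients in $[-1,1]$. Hence $\beta\le\sqrt n\,\|G^\top u\|$ for every unit $u$. The eigenvalues of $G^\top G$ therefore lie in $[\beta^2/n,n]$.

Let $V$ have columns $v_i$, and let $D=\mathrm{diag}(v_i^\top Qv_i)$. Since $G=Q^{1/2}VD^{-1/2}$,
$$\rho(Q,V^{-\top}DV^{-1})\le\log_2(n/\beta^2).$$
Each $D_{ii}$ is within a factor $2$ of $2^{k_i}\|v_i\|^2$ for some integer $k_i$ with $|k_i|\le L$. So $Q$ is within distance $1+\log_2(n/\beta^2)$ of one of at most $(m+n)^n(2L+1)^n$ matrices determined by $S$. Now apply (4). ∎

### B.3 Proof of Lemma 2

Consider the inequalities $\langle w,x\rangle\ge1$ for $x\in X\cap c$ and $\langle w,x\rangle\le-1$ for $x\in X\setminus c$. They are feasible and $X$ spans $\mathbb R^n$, so their solution set has a vertex. Apply Cramer's rule to it and normalize. This gives a unit vector $w$ representing $c$, with
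$$\|x\|/|\langle w,x\rangle|\le2^{O(n(B+\log n))}\qquad\text{for all }x\in X .$$

**A continuous path.** For $t\in[0,1]$ and positive definite $Q$, define
$$F_t(Q)=\sum_j\mu_j\ln(1+v_j^\top Qv_j)-\tau\ln\det Q .$$
The vectors $v_j$ are $e_1,\dots,e_n$, each with weight $\mu_j=2\tau$, and $\sqrt t\,x/\langle w,x\rangle$ for $x\in S$, each with weight $1/m$. The total weight is at most $2$.

Let $\nu_k$ be the eigenvalues of $Q$. Hadamard's inequality for $I+Q$ gives
$$F_t(Q)\ge\tau\sum_k\ln\frac{(1+\nu_k)^2}{\nu_k}\ge\tau\sum_k|\ln\nu_k| .$$
Also $F_t(I)=O(n(B+\log n))$. So $F_t$ has a minimizer, and for large $C_0$ every minimizer satisfies $\rho(Q,I)\le L$. The first inequality also shows that $I$ minimizes $F_0$.

The minimizer is unique. Any two distinct positive definite matrices lie on a curve $s\mapsto G^\top e^{sH}G$, with $G$ invertible and $H\ne0$ diagonal. Along this curve, $\ln\det$ is affine. Each other term has the form $\ln(1+\sum_k(Gv)_k^2e^{sH_{kk}})$. This is convex in $s$, and strictly convex if $HGv\neq0$, which holds for some $v=e_i$.

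By uniqueness and compactness, the minimizer $Q_t$ is continuous in $t$, with $Q_0=I$. Setting the derivative to zero at $Q=Q_t$ gives
$$\sum_j\mu_j\frac{Q^{1/2}v_jv_j^\top Q^{1/2}}{1+v_j^\top Qv_j}=\tau I.\tag{5}$$

**The path is explored.** For nonzero $a$ and $x$, define the margin
$$\gamma_Q(a,x)=\frac{\langle a,x\rangle}{\|Q^{-1/2}a\|\,\|Q^{1/2}x\|}.$$
It equals $\langle u,x^Q\rangle$, where $u$ is the unit vector along $Q^{-1/2}a$. Moving $Q$ by distance at most $1$ preserves its sign and changes it by a factor of at most $2$.

Evaluate the quadratic form (5) at this $u$. It shows that the weighted sum of $\gamma_{Q_t}(a,\cdot)^2$, over the basis vectors and $S$, is at least $\tau$. Vectors with absolute margin below $8\beta=\sqrt\tau/2$ contribute at most $\tau/2$. The others thus have weight at least $\tau/2$, so they include a basis vector or at least $q$ points of $S$.

At any frame within distance $1$ of $Q_t$, these vectors still have absolute margin at least $4\beta$. Since $a$ was arbitrary, that frame is $q$-supported.

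Cut the path into steps of length at most $1$, and replace each endpoint by a nearest frame. Consecutive frames are equal or adjacent, and the first is $I$. Hence $E_N(S)$ contains a frame $Q^*$ with $\rho(Q^*,Q_1)\le1$.

**The final margin.** Let $t=1$. Evaluating (5) at $Q_1^{-1/2}w$ gives
$$\tau\|Q_1^{-1/2}w\|^2\le\sum_j\mu_j\langle w,v_j\rangle^2\le2\tau+1\le2 .$$
Taking the trace of (5) shows that at most $2n\tau m=\alpha m$ points of $S$ have $x^\top Q_1x>\langle w,x\rangle^2$. Every other point of $S\cap c$ has $\gamma_{Q_1}(w,x)\ge\sqrt{\tau/2}\ge8\beta$, and so $\gamma_{Q^*}(w,x)\ge4\beta$.

Choose $u\in U$ within $\beta$ of the unit vector along $(Q^*)^{-1/2}w$. The cone $K(Q^*,u)$ contains all these points. Every point of the cone has $\gamma_{Q^*}(w,x)>\beta$, so the cone's intersection with $X$ lies in $c$. ∎

### B.4 Proof of Lemma 3

Let $V$ be the longest prefix and $T=|V|$. We first name $T$ with probability at least $1/2$, using $O(\log(2\Gamma N))$ bits. By Yao's principle, it suffices to do this for an arbitrary known input distribution.

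Pad $z$ with one dummy symbol, and let $\Pi$ denote the messages and public coins so far. One round proceeds as follows.

- Publicly draw $T^\circ$ from the law of $T$ given $\Pi$. Draw $s$ uniformly from $\{T^\circ,T^\circ+1\}$, and a uniformly random function $g$ from strings to bits.
- Machine $M_1$ sends $Y_1=g(z_{\le s})$.
- Machine $M_2$ privately draws $V'$ from the law of $V$ given $(\mathcal T,\Pi)$. With $T'=|V'|$, it sends $Y_2=\mathbf 1[T'\ge s]$.

The nonnegative potential $\Phi=H(V\mid\mathcal T,\Pi)+H(T\mid\Pi)$ starts at no more than $\ln(\Gamma(N+1))$. We claim that it drops by at least $1/288$ in any round with $\Pr[T\ne T^\circ]\ge1/2$.

Let $T''$ be a further conditionally independent draw from the law of $T$ given $\Pi$. Put
$$\pi_1=\Pr[T<s\le T'],\qquad\pi_2=\Pr[T<s\le T''].$$
The variables $T,T^\circ,T''$ are exchangeable. So with probability at least $1/12$ they are not all equal and satisfy $T\le T^\circ\le T''$. On that event, one of $T^\circ$ and $T^\circ+1$ lies in $(T,T'']$. Hence $\pi_2\ge1/24$.

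Consider the test "$|v|\ge s$ and $g(v_{\le s})\ne Y_1$". It never holds for $v=V$. For $v=V'$ it holds with probability at least $\pi_1/2$, because $T<s\le T'$ implies $V'_{\le s}\in\mathcal T$ and $z_{\le s}\notin\mathcal T$. Given $(\mathcal T,\Pi,s,g)$, the pair $(V',Y_1)$ has the product of the marginal laws of $(V,Y_1)$. By data processing,
$$I(V;Y_1\mid\mathcal T,\Pi,s,g)\ge-\ln(1-\pi_1/2)\ge\pi_1/2 .$$

Next, by symmetry, the event $Y_2\ne\mathbf 1[T\ge s]$ has probability $2\pi_1$. With $T''$ in place of $T$, it has probability $2\pi_2$. Pinsker's inequality gives
$$I(T;Y_2\mid\Pi,s)\ge8(\pi_2-\pi_1)^2 .$$

These two informations bound from below the drops in the two terms of $\Phi$. Considering the cases $\pi_1\ge1/48$ and $\pi_1<1/48$, their sum is at least $1/288$, as claimed.

Thus some round among the first $O(\log(2\Gamma N))$ has $\Pr[T=T^\circ]>1/2$. Its index depends only on the input distribution. The machines stop there and name $T^\circ$.

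To verify a candidate $t$, machine $M_1$ sends fresh $O(\log(\Gamma/\delta))$-bit hashes of $z_{\le t}$ and $z_{\le t+1}$. Machine $M_2$ accepts if the first matches a string in $\mathcal T$ and the second does not. Barring a collision, it accepts exactly when $t=T$, and then it knows $V$. Making $O(\log(1/\delta))$ independent attempts proves the lemma. ∎

### B.5 Proof of Theorem 4

**Error on the samples.** Each use of step 3 removes at least $\tau m/4$ points. So there are at most $4/\tau+1$ iterations, and all calls to Lemma 3 succeed with probability at least $0.99$. Assume that they do.

Suppose step 1 returns $t<N$. Then $E_{t+1}(S)$ contains a frame $Q\notin W$, whose cones belong to $\mathcal K$. Since $Q\notin W$, some $K(Q,u)\cup K(Q,-u)$ contains no basis vector and no point of $S_2$. Since $Q$ is $q$-supported by $S$, one of these two cones contains at least $q/2$ points of $S$. So step 3 applies.

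Step 4 is therefore reached only when $t=N$, and then the cone of Lemma 2 is available. Earlier cones contain no point of $S_2$. Consequently, the output $h$ satisfies, for every halfspace $c$,
$$\max\{|S_1\setminus h|,|S_2\cap h|\}\le\max\{|S_1\setminus c|,|S_2\cap c|\}+\alpha m.\tag{6}$$

**Communication.** By Lemma 1, the frames in $W$ have $2^{O(\Lambda)}$ cones in total. These cones have $2^{O(p\Lambda)}$ membership patterns.

If $E_t(S')\subseteq W$, then by induction the sequence $(E_1(S'),\dots,E_t(S'))$ is determined by $t$ and the patterns of the points of $S'$ on these cones. Hence $\log|\mathcal T|=O(mp\Lambda)$, and step 1 costs $O(mp\Lambda\log(2p/\alpha))$ bits.

By (4), also $|\mathcal K|=2^{O(\Lambda)}$, so steps 2–4 cost $O(mp\Lambda)$ bits. We fix the message lengths and the iteration limit in advance, so these bounds hold even if a call fails. The total cost is
$$O\big(mp^2\alpha^{-1}\Lambda\log(2p/\alpha)\big).\tag{7}$$

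**Part (a).** Take $\alpha=\Delta/20$. The output is a union of $O(p/\alpha)$ cones, each defined by two inequalities of degree at most $2$. Such unions have VC-dimension $\tilde O(p^3/\alpha)$, independently of $B$.

Take $m=\tilde O(p^3/\alpha^3)$. Given the positions of the outliers, the clean examples are independent draws from $D^+$ or $D^-$. So, with probability at least $0.95$, each sample has at most $(\lambda+\alpha)m$ outliers, and its clean part estimates all errors to within $\alpha$.

Apply (6) with $c$ equal to the target. Since $\lambda<1/2$ and $\alpha\le1/20$, both errors of $h$ are at most
$$\frac{\lambda+2\alpha}{1-\lambda-\alpha}+\alpha\le\frac{\lambda}{1-\lambda}+10\alpha<\epsilon .$$
Substituting $m$ into (7) gives the stated cost.

**Part (b).** We use smooth boosting, as in [5]. Each machine draws $m'$ examples. For $m'$ at least a large multiple of $1/\epsilon$, each sample has at most $\epsilon m'/40$ outliers with probability at least $0.99$.

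Each machine separately runs restricted multiplicative weights on its own sample, over the distributions with all weights at most $4/(\epsilon m')$. Here $\kappa\le\ln(4/\epsilon)$, and $\ell_t$ indicates the mistakes of the $t$-th hypothesis.

Every such distribution gives the outliers weight at most $1/10$. Sampling from it therefore simulates an oracle with malicious error rate $1/10$. Run part (a) on the two current distributions with target error $1/8>1/9$. With probability at least $0.9$, this gives a common hypothesis with error at most $1/8+1/10<1/4$ on both distributions. The machines check this locally, exchange one bit each, and repeat on failure.

After $r=O(\log(2/\epsilon))$ successful rounds, they output the majority vote. Suppose it erred on at least $\epsilon m'/4$ examples of one machine. The uniform distribution on those examples would be admissible and would have average loss at least $1/2$. This contradicts the regret bound.

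The vote thus errs on at most an $\epsilon/2$ fraction of each machine's clean examples. It lies in a class of VC-dimension $\mathrm{poly}(p)\,r\log(2r)$. So $m'=\mathrm{poly}(p/\epsilon)$ makes both errors at most $\epsilon$, except with probability $0.01$.

Finally, abort after $100r$ calls to part (a). By Markov's inequality, this happens with probability less than $0.02$. The total failure probability is below $0.1$, and the cost is $\mathrm{poly}(p)\log(2/\epsilon)\log B$. ∎

## References

1. M. Ahmed, T.-M. Cheung, H. Hatami, K. Sareen. Communication complexity and discrepancy of halfplanes. SoCG, 2024.
2. S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.
3. M.-F. Balcan, A. Blum, S. Fine, Y. Mansour. Distributed learning, communication complexity and privacy. COLT, 2012.
4. M. Braverman, G. Kol, S. Moran, R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547.
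5. S.-T. Chen, M.-F. Balcan, D. H. Chau. Communication efficient distributed agnostic boosting. AISTATS, 2016.
6. H. Daumé III, J. Phillips, A. Saha, S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. ALT, 2012.
7. U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
8. V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. COLT, 2014.
9. J. Feng. On fundamental limits of robust learning. arXiv:1703.10444.
10. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.
11. H. Hatami, K. Hosseini, S. Lovett. Sign-rank vs. discrepancy. *Theory of Computing*, 2022.
12. D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. COLT, 2019.
13. M. Kearns, M. Li. Learning in the presence of malicious errors. *SIAM J. Comput.*, 1993.
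14. J. Kent, D. Tyler. Redescending M-estimates of multivariate location and scatter. *Ann. Statist.*, 1991.
15. P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 1998.
16. R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.
17. S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. SODA, 2020.
18. M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
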